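# Gomory relaxations, the knapsack problem and the limits of pure dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gomory's group problem with $n$ variables and a group of order at most $D$. A pure dynamic program for this problem is a fixed recursion of minima and sums which builds only feasible solutions and is correct for every nonnegative cost vector. For $60\le n\le D$, we show that the worst-case size of the smallest such program is polynomially equivalent to $\min\{D,(2+n^{-1}\log D)^n\}$. For fixed $n$ and large $D$, it lies between $(\log D)^{n/2-4}$ and $2(1+\log D)^{n-1}$, and a similar lower bound holds for approximate solutions. Hence no pure dynamic program has Lenstra-type complexity $C(n)(\log D)^{O(1)}$. We deduce analogous bounds for all $(\max,+)$ circuits that solve the unbounded knapsack problem exactly, and a lower bound for counting formulas built from sums, products and geometric series. No complexity assumption is used.

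**Keywords:** Integer programming; group relaxations; dynamic programming; generating functions.

## 1 Introduction

Given a finite abelian group $G$, a homomorphism $\pi:\mathbf Z^n\to G$, an element $g_0\in\pi(\mathbf Z^n)$ and a vector $c\in\mathbf R^n_+$, we study the group problem

$$\mathbf G\rightarrow\quad \operatorname{val}(c):=\min\{c'x \mid \pi(x)=g_0;\ \ x\in\mathbf N^n\}.\tag{1.1}$$

This is what remains of an integer program after the sign constraints on the variables of an optimal LP basis are dropped. The order $D$ of $G$ is then the absolute determinant of the basis. Gomory [7, 8] showed that the relaxation is exact for right-hand sides deep inside the cone of the basis, and solved it by a recursion with $O(nD)$ steps; see also Wolsey [21].

Lasserre [15] proposed to replace such recursions by counting. Barvinok's algorithm [2] writes the generating function $f$ of the feasible set as a signed sum of rational functions, and $\operatorname{val}(c)$ is the limit of $-r^{-1}\ln f(\mathrm e^{-rc})$ for $c>0$. This approach has two drawbacks. Leading terms may cancel, which motivated the digging algorithm of De Loera et al. [3]. Also, the bound on the length of the formula is a polynomial in $\log D$ whose degree grows with $n$. In Lenstra's algorithm [16], the degree is an absolute constant.

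To compare counting with dynamic programming, one should know what the *best* recursion can do. A recursion of minima and sums has no cancellation, and it may share subproblems. Could it reach size $C(n)(\log D)^{O(1)}$?

Such recursions are called pure dynamic programs, or tropical circuits. Lower bounds for them go back to Jerrum and Snir [12]; see Jukna [13], Jukna and Seiwert [14], and Hertrich and Stargalla [10]. For the 0-1 knapsack problem, the extension complexity bound of Pokutta and Van Vyve [20] gives $2^{\Omega(\sqrt n)}$. But a 0-1 problem has at most $2^n$ solutions, so bounds for such problems cannot address the dependence on $\log D$. Integer hulls of input size $L$ can have on the order of $L^{n-1}$ vertices (Bárány, Howe and Lovász [1]), but this does not settle the question either. Vertex numbers multiply under direct products whereas the sizes of recursions only add; see also Hrubeš and Yehudayoff [11]. We know of no earlier lower bound in this model whose degree in $\log D$ grows with $n$.

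Our contribution is as follows.

- We determine the worst-case size of pure dynamic programs for $\mathbf G$ up to a polynomial, for all $60\le n\le D$. In this sense, the better of Gomory's recursion and a plain list of vertices is optimal. For fixed $n$, the exponent of $\log D$ is at least $n/2-4$. The lower bounds extend to approximation.

- We transfer the bounds for exact solutions to the unbounded knapsack problem, and to counting formulas without signs.

The proof uses a congruence in three variables in which the cost vector *selects* one prime from a long list. Every good solution must then satisfy a divisibility condition modulo this prime. With several such congruences, the partial solutions stored at one node of a recursion lead to a list-decoding problem for the Chinese remainder code of Goldreich, Ron and Sudan [6].

Three ingredients have precedents. The descent through a circuit is in the tradition of [12]. Nguyen and Pak [19] encode long lists in fixed dimension by continued fractions. The random choice and subsampling in Lemma 3.4 are modelled on arguments for randomly punctured codes by Lund and Potukuchi [17] and by Ferber, Kwan and Sauermann [4].

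## 2 Notation and preliminaries

### 2.1 Notation and definitions

We write $\mathbf N=\{0,1,\dots\}$, $[m]=\{1,\dots,m\}$ and $\log=\log_2$. Vectors are compared coordinatewise, and $\|t\|$ is the distance from the real number $t$ to $\mathbf Z$. A set $U\subset\mathbf N^n$ is *down-closed* if it contains every $y\in\mathbf N^n$ such that $y\le x$ for some $x\in U$. The feasible set of (1.1) is

$$S:=\{x\in\mathbf N^n\mid \pi(x)=g_0\}.\tag{2.1}$$

A *circuit* of size $s$ is a sequence $X_1,\dots,X_s$ of subsets of $\mathbf Z^n$, called nodes. Each node $X_v$ is one of the following:

- an input $\{x\}$, with $x\in\mathbf Z^n$ arbitrary;
- a union $X_i\cup X_j$, with $i,j<v$;
- a Minkowski sum $X_i+X_j$, with $i,j<v$.

The circuit *produces* the points of $X_s$. Accordingly, the number $V_v(c):=\min\{c'x\mid x\in X_v\}$ is a linear form in $c$, the minimum of two earlier numbers, or their sum.

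A *pure dynamic program* for $\mathbf G$ is a circuit with $X_s\subset S$. It has *ratio* $\gamma\ge1$ if

$$V_s(c)\le\gamma\operatorname{val}(c)\qquad\text{for all }c\in\mathbf R^n_+,\tag{2.2}$$

and it is *exact* if it has ratio 1.

The circuit may depend in any way on $(G,\pi,g_0)$, and the cost of finding it is not counted. It may not depend on $c$. The model covers shortest path formulations in acyclic networks, and the hypergraph recursions of Martin, Rardin and Campbell [18], when the arcs are labelled by integer vectors.

Let $T_\gamma(n,D)$ be the least $s$ such that every group problem with $n$ variables and $|G|\le D$ has a pure dynamic program of ratio $\gamma$ and size at most $s$. This function is nondecreasing in $n$. Indeed, one can add variables on which $\pi$ vanishes, and later delete their coordinates from a circuit.

### 2.2 The classical upper bounds

The next bounds come from arguments of Gomory [7, 8] and of Hayes and Larman [9].

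**Proposition 2.1.** *We have*

$$T_1(n,D)\le 6nD,\qquad T_1(n,D)\le 2\binom{n-1+\lfloor\log D\rfloor}{n-1},\tag{2.3}$$

*and for $\gamma\ge2$,*

$$T_\gamma(n,D)\le2\binom{2n+\lfloor\log_\gamma D\rfloor}{n}.\tag{2.4}$$

*Proof.* Start with $X(0)=\{0\}$ and $X(g)=\emptyset$ for $g\ne0$. For each unit vector $e_j$, go twice around every cycle of the map $g\mapsto g+\pi(e_j)$. At each step, adjoin $X(g)+\{e_j\}$ to $X(g+\pi(e_j))$, omitting operations on empty sets. This takes at most $4nD+n+1$ nodes, and the final set $X(g_0)$ contains an optimal solution for every $c\ge0$.

For the other two bounds, note that an optimum is attained at a vertex $x$ of $\operatorname{conv}S$. If two distinct integer points $y,\tilde y$ between $0$ and $x$ had the same image, then $x\pm(y-\tilde y)$ would both lie in $S$. Hence

$$\prod_j(1+x_j)\le D.\tag{2.5}$$

Suppose that two vertices $x,\tilde x$ have the same values $\lfloor\log(1+x_j)\rfloor$ for all $j<n$, and that $x_n\ge\tilde x_n$. Then $2x-\tilde x\in S$, and so $x=\tilde x$. By (2.5), these $n-1$ values have sum at most $\log D$. Taking the union of all vertices gives the second bound in (2.3).

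For (2.4), put $t_j=0$ if $x_j=0$, and $t_j=1+\lfloor\log_\gamma x_j\rfloor$ otherwise. Then $\sum_jt_j\le n+\log_\gamma D$. Keeping one vertex for each vector $t$ that occurs gives ratio $\gamma$. $\square$

## 3 The size of a dynamic program for G

Define

$$M(n,D):=\min\Big\{D,\ \Big(2+\frac{\log D}{n}\Big)^n\Big\}.\tag{3.1}$$

**Theorem 3.1.** *There are absolute constants $\epsilon>0$ and $\lambda_0$ for which the following hold.*

(a) *If $n\ge60$, $\gamma\ge1$ and $\lambda:=\log D/(n\log2\gamma)\ge\lambda_0$, then*

$$\lambda^{\epsilon n}\le T_\gamma(n,D)\le\lambda^{2n}.\tag{3.2}$$

(b) *If $60\le n\le D$, then*

$$M(n,D)^\epsilon\le T_1(n,D)\le M(n,D)^4.\tag{3.3}$$

(c) *If $\gamma\ge 1$ and $\log D/\log2\gamma$ exceeds a constant depending only on $n$, then*

$$T_\gamma(n,D)\ge\Big(\frac{\log D}{\log2\gamma}\Big)^{n/2-4}.\tag{3.4}$$

*The bound (3.4) holds even if only cyclic groups are allowed.*

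We prove a general lower bound for circuits in §3.1 and construct the selecting congruence in §3.2. The hard instances are built in §3.3 and §3.4.

### 3.1 A lower bound for circuits

Let $\varphi:\mathbf Z^n\to\mathbf Z^e$ be linear, and let $(U_\sigma)_{\sigma\in\Sigma}$ be a finite family of nonempty down-closed sets. The *load* of a pair $(g,a)\in G\times\mathbf Z^e$ is the number of $\sigma\in\Sigma$ for which some $x\in U_\sigma$ satisfies $\pi(x)=g$ and $\varphi(x)=a$.

**Lemma 3.2.** *Let $B\ge1$ and $Q\ge2$, and call a pair heavy if its load exceeds $B$. Assume that each $g\in G$ belongs to at most $Q$ heavy pairs, and that $g_0$ belongs to none. Then a pure dynamic program that produces a point of every $U_\sigma$ has size*

$$s\ge\frac{|\Sigma|}{BQ^2}.\tag{3.5}$$

*Proof.* Call a vector $x$ heavy if $(\pi(x),\varphi(x))$ is heavy, and light otherwise. We may assume that $|\Sigma|>B$, so that $0$ is heavy.

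Delete the nodes on which $X_s$ does not depend. Every remaining node has a translate contained in $X_s\subset S$. Therefore $\pi$ is constant on each node.

Let $o_v$ be the coordinatewise minimum of $X_v$, and put $Y_v:=X_v-o_v\subset\mathbf N^n$. The map $\pi$ is constant on each $Y_v$. At an input we have $Y_v=\{0\}$, and at a sum $Y_v=Y_i+Y_j$. At a union,

$$Y_v=(Y_i+o_i-o_v)\cup(Y_j+o_j-o_v),$$

where both shifts are nonnegative. Add a last node $Y_{s+1}:=X_s=Y_s+o_s$, whose shift $o_s$ is also nonnegative.

Fix $\sigma$. Start at the last node with a vector $x\in X_s\cap U_\sigma$, which is light because $\pi(x)=g_0$. By the above identities, the current vector is the sum of two vectors of preceding nodes, or a nonnegative shift of one such vector. Choose one such representation. The vectors in it lie in $U_\sigma$, since this set is down-closed. If one of them is light, move to it and repeat.

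The process cannot reach an input, because $0$ is heavy. So it stops at one of at most $s$ other nodes, with a light vector $x\in U_\sigma$ represented by heavy vectors.

At a given node, $\pi(x)$ is fixed. The number of possible values of $\varphi(x)$ at the stopping time is at most $Q^2$ at a sum, and at most $2Q\le Q^2$ otherwise. Thus every $\sigma$ contributes to the load of one of at most $sQ^2$ pairs, each of load at most $B$. $\square$

### 3.2 A congruence that selects a prime

We need two standard facts about $\sqrt2$. First,

$$|q|\cdot\|q\sqrt2\|\ge\tfrac14\qquad\text{for every integer }q\ne0,\tag{3.6}$$

because $|2q^2-r^2|\ge1$ for the integer $r$ nearest to $q\sqrt2$.

Second, for every integer $N\ge1$, each real number is within $3/N$ of some $r-q\sqrt2$ with $q,r\in\mathbf Z$ and $0\le q<N$. Indeed, Dirichlet's theorem gives coprime $q_0,r_0$ with $1\le q_0\le N$ and $|q_0\sqrt2-r_0|<1/N$. By (3.6), $q_0>N/4$. The numbers $r-qr_0/q_0$ with $0\le q<q_0$ are all the multiples of $1/q_0$, and each is within $1/N$ of $r-q\sqrt2$.

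**Lemma 3.3.** *Let $H\ge2$ and $F\ge H^{32m}$ be integers, and let $p_1,\dots,p_m\le H$ be primes, not necessarily distinct. There are a homomorphism $\psi:\mathbf Z^3\to\mathbf Z/F$, an element $\beta\in\mathbf Z/F$ and integers $1\le u_i,v_i\le F$ such that, with*

$$W_i:=\{(a,y,z)\in\mathbf N^3\mid a<H,\ y\le Hu_i,\ z\le Hv_i\},$$

*the following hold for every $i\in[m]$.*

(i) *$\psi(tp_i-1,tu_i,tv_i)=\beta$ for every integer $t$.*

(ii) *If two points of $W_i$ have the same image under $\psi$, their first coordinates are congruent modulo $p_i$.*

(iii) *If $(a,y,z)\in W_i$ has image $\beta$, then $p_i$ divides $a+1$.*

*Proof.* Put $\delta_i:=H^{-16i}$. We first construct integers $u_i,w_i$ with

$$u_i\equiv1\pmod{p_i},\qquad 1\le u_i\le12H^2/\delta_{i-1},\tag{3.7}$$

such that the intervals

$$\Theta_i:=\{\theta\in\mathbf R\mid\delta_i\le p_i\theta+u_i\sqrt2-w_i\le2\delta_i\}$$

are nested.

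Start with $\Theta_0:=[0,1]$. At step $i$, the interval $\Theta_{i-1}$ has length at least $\delta_{i-1}/H$. Let $N:=12H/\delta_{i-1}$. Choose $0\le q<N$ and $r$ so that $\tau:=r-q\sqrt2-\sqrt2/p_i$ is within $\delta_{i-1}/(4H)$ of the midpoint of $\Theta_{i-1}$. Set $u_i:=1+p_iq$ and $w_i:=p_ir$. Then (3.7) holds, and

$$\Theta_i=\tau+[\delta_i/p_i,\,2\delta_i/p_i].$$

Since $\delta_i\le\delta_{i-1}/(4H)$, we have $\Theta_i\subset\Theta_{i-1}$.

Take $\theta\in\Theta_m$, and let $\alpha$ and $\beta$ be integers nearest to $F\sqrt2$ and $F\theta$. Define

$$\psi(a,y,z):=z-\alpha y-\beta a \pmod F,\qquad v_i:=\alpha u_i+\beta p_i-Fw_i.$$

By (3.7), $u_i+p_i\le1/\delta_i\le F\delta_i$. The rounding therefore changes $F(p_i\theta+u_i\sqrt2-w_i)$ by at most $F\delta_i/2$. It follows that $0<v_i\le3F\delta_i\le F$, and also $u_i\le F$. Since $\psi(p_i,u_i,v_i)=0$, property (i) holds.

For (ii) and (iii), it suffices to prove that

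$$\psi(a,y,z)=0,\quad |a|\le H,\quad |y|\le Hu_i,\quad |z|\le Hv_i\quad\Longrightarrow\quad p_i\mid a.\tag{3.8}$$

One then applies (3.8) to the difference of the two points in (ii), and to $(a+1,y,z)$ in (iii).

Under the hypothesis of (3.8), the vector

$$(0,\bar y,\bar z):=p_i(a,y,z)-a(p_i,u_i,v_i)$$

is in the kernel of $\psi$. It satisfies $|\bar y|\le2H^2u_i$ and $|\bar z|\le6H^2F\delta_i$. As $\bar z\equiv\alpha\bar y\pmod F$, we get

$$\|\bar y\sqrt2\|\le\frac{|\bar z|}{F}+\frac{|\bar y|}{2F}\le7H^2\delta_i.$$

Hence $|\bar y|\cdot\|\bar y\sqrt2\|\le14H^4u_i\delta_i\le168H^{-10}<1/4$. By (3.6), $\bar y=0$, that is, $p_iy=au_i$. Since $u_i\equiv1\pmod{p_i}$, this proves (3.8). $\square$

We call the data of Lemma 3.3 a *selector*. For $h\in\mathbf Z/F$ and $a\in\mathbf Z$, let

$$I(h,a):=\{i\in[m]\mid\psi(a,y,z)=h\text{ for some }(a,y,z)\in W_i\}.\tag{3.9}$$

By (ii), $p_i$ divides $a-\tilde a$ for every $i\in I(h,a)\cap I(h,\tilde a)$. By (iii), $p_i$ divides $a+1$ for every $i\in I(\beta,a)$.

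Each of our instances comes with a family of *test points* $x^\sigma\in S$ with positive coordinates. A pure dynamic program *passes the $\gamma$-test* if, for every $\sigma$, it produces a point $x$ with

$$\sum_{j=1}^n x_j/x_j^\sigma\le\gamma n.\tag{3.10}$$

Every program of ratio $\gamma$ passes this test: take $c_j=1/x_j^\sigma$ in (2.2).

From now on, $m_0$ is a sufficiently large absolute constant. In particular, by Chebyshev's estimates, the interval $(R,R^2]$ contains at least $R$ primes whenever $R\ge m_0$.

### 3.3 Instances in fixed dimension

**Lemma 3.4.** *Let $k\ge1$, $m\ge m_0$ and $R\ge k^2m^6$ be integers. Put*

$$H:=R^{2k+1},\qquad\kappa:=4k+4,\qquad A:=1+8\kappa(1+\ln m).$$

*There are primes $p_1,\dots,p_m\in(R,R^2]$ with the following properties.*

(i) *Every integer in $[1,H]$ is divisible by $p_i$ for fewer than $A$ indices $i$.*

(ii) *For any integers $\rho_1,\dots,\rho_m$, at most $m$ integers $a\in[0,H]$ satisfy $a\equiv\rho_i\pmod{p_i}$ for $A$ or more indices $i$.*

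*Proof.* Say that $i$ is a *collision* of a set $Z\subset\{0,\dots,H\}$ if two distinct elements of $Z$ are congruent modulo $p_i$. We claim that the primes can be chosen so that

$$\text{every such }Z\text{ has at most }\kappa|Z|\text{ collisions}.\tag{3.11}$$

Choose the $p_i$ independently and uniformly among the primes of $(R,R^2]$. Only sets of size $q$ with $2\le q\le m$ matter. A nonzero difference has at most $2k$ prime factors larger than $R$. So a given index is a collision of a given set with probability at most $km^2/R$. The probability of $\kappa q$ or more collisions is therefore at most

$$(km^3/R)^{\kappa q}\le R^{-(2k+2)q}.$$

There are at most $H^q=R^{(2k+1)q}$ sets of size $q$, and $\sum_{q\ge2}R^{-q}<1$. This proves the claim. Property (i) follows by taking $Z=\{0,a\}$.

For (ii), let $Z$ be the set of the integers in question, and let $\mu_i$ be the number of its elements congruent to $\rho_i$ modulo $p_i$. Renumber so that $\mu_1\ge\mu_2\ge\cdots$.

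Fix $i$ with $\mu_i\ge2$, and retain each element of $Z$ independently with probability $\min\{1,4/\mu_i\}$. For each $l\le i$, at least two elements of the $l$-th class are retained with probability at least $1/2$. This is clear if $\mu_i\le4$. Otherwise the number retained has mean $\nu\ge4$ and variance at most $\nu$, so it is at most 1 with probability at most $\nu/(\nu-1)^2\le4/9$.

Apply (3.11) to the retained set and take expectations. This gives $i/2\le4\kappa|Z|/\mu_i$. Hence $\mu_i\le1+8\kappa|Z|/i$ for all $i$, and

$$A|Z|\le\sum_i\mu_i\le m+8\kappa(1+\ln m)|Z|.$$

Therefore $|Z|\le m$. $\square$

**Proposition 3.5.** *Let $k\ge2$, $\gamma\ge1$ and $m\ge m_0$. There are a group problem with $2k+1$ variables and a cyclic group $G$, and a family of test points, such that*

$$\log|G|\le C_k\,m\log m\,\log2\gamma,$$

*and every pure dynamic program that passes the $\gamma$-test has size at least $m^{k-2}/(C_k(\log m)^k)$. The constant $C_k$ depends only on $k$.*

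*Proof.* Let $R:=(2k+1)k^2m^6\lceil\gamma\rceil$, and take $H$, $A$ and the primes from Lemma 3.4. For $j\in[k]$, let $F_j$ be the least power of the $j$-th prime number which is at least $H^{32m}$. Take a selector with modulus $F_j$, and mark its data with the index $j$.

The variables are $x=(a,y_1,z_1,\dots,y_k,z_k)$, and the constraints are

$$\psi_j(a,y_j,z_j)=\beta_j,\qquad j=1,\dots,k.\tag{3.12}$$

The moduli are pairwise coprime, so $G=\prod_j\mathbf Z/F_j$ is cyclic. Its order satisfies the stated bound.

For $\sigma\in\Sigma:=[m]^k$, let $p_\sigma:=\prod_jp_{\sigma_j}\le R^{2k}$. Define $x^\sigma$ by

$$a=p_\sigma-1,\qquad (y_j,z_j)=\frac{p_\sigma}{p_{\sigma_j}}\,(u_{j,\sigma_j},v_{j,\sigma_j}).$$

This point is feasible by Lemma 3.3(i). Since $(2k+1)\gamma p_\sigma\le H$, any $x\in S$ that satisfies (3.10) belongs to the down-closed set

$$U_\sigma:=\{x\mid(a,y_j,z_j)\in W_{j,\sigma_j}\text{ for all }j\}.$$

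We apply Lemma 3.2 with $\varphi(x)=a$ and $B=A^k$. For $g=(g_1,\dots,g_k)$, the load of $(g,a)$ is at most $\prod_j|I_j(g_j,a)|$. So a heavy pair has $|I_j(g_j,a)|\ge A$ for some $j$.

Fix $g$ and $j$. By Lemma 3.3(ii), there are residues $\rho_i$ such that $i\in I_j(g_j,a)$ implies $a\equiv\rho_i\pmod{p_i}$. By Lemma 3.4(ii), at most $m$ integers $a$ have $|I_j(g_j,a)|\ge A$. We may thus take $Q=km$.

Finally, Lemmas 3.3(iii) and 3.4(i) give $|I_j(\beta_j,a)|<A$ for all $j$ and $a$. Hence $g_0$ is in no heavy pair, and (3.5) yields $s\ge m^{k-2}/(k^2A^k)$. $\square$

### 3.4 Instances in arbitrary dimension

When $k$ grows, the common variable $a$ in (3.12) makes the moduli too large. We now give each selector its own variable, and couple these variables by one more congruence.

**Proposition 3.6.** *Let $k$ be a positive multiple of $20$, let $\gamma\ge1$, and let $m=\mu^2\ge m_0$ with $\mu\in\mathbf N$. There are a group problem with $3k$ variables, and a family of test points, such that*

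$$\log|G|\le3300\,km\log(m\lceil\gamma\rceil),$$

*and every pure dynamic program that passes the $\gamma$-test has size at least $m^{k/7}$.*

*Proof.* Put $R:=m\lceil\gamma\rceil\ge6\gamma$, $H:=R^{100}$ and $F:=H^{32m}$. Take a selector for $m$ distinct primes $p_i\in(R,R^2]$. Let $P$ be a prime between $R^{97k}/2$ and $R^{97k}$; note that $P>kH$.

*The instance.* For $\sigma\in[m]^k$, let

$$E_\sigma:=\{(t_jp_{\sigma_j}-1)_{j\in[k]}\mid t_j\in[R^{97}]\}\subset\mathbf N^k.$$

Let $\Delta$ be the set of nonzero $\xi\in\mathbf Z^k$ with $\sum_j|\xi_j|\le kH$ and at least $k/20$ zero coordinates. Such a vector is determined by $k/20$ zero positions, the signs, and the quotients and remainders of the $|\xi_j|$ upon division by $H$. The quotients have sum at most $k$. Hence

$$|\Delta|\le2^k\,2^k\binom{2k}{k}H^{19k/20}\le16^kR^{95k}\le P/4.$$

Choose $h\in(\mathbf Z/P)^k$ and $h_0\in\mathbf Z/P$ uniformly at random. With probability at least $3/4$,

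$$h'\xi\ne0\quad\text{for all }\xi\in\Delta.\tag{3.13}$$

The events $h'a=h_0$, for $a\in E_\sigma$, are pairwise independent, and the expected number that occur is $\nu=|E_\sigma|/P\ge1$. By the second moment inequality, one of them occurs with probability at least $\nu/(1+\nu)\ge1/2$. So we can fix $h,h_0$ such that (3.13) holds, and such that $h'a=h_0$ has a solution $a\in E_\sigma$ for at least $m^k/4$ tuples $\sigma$.

The variables are $(a_j,y_j,z_j)_{j\in[k]}$, and the constraints are

$$h'a=h_0,\qquad\psi(a_j,y_j,z_j)=\beta\quad(j=1,\dots,k).\tag{3.14}$$

The group has order $PF^k$, which satisfies the stated bound. For each of the above tuples $\sigma$, a solution in $E_\sigma$ gives a test point

$$x^\sigma:=(t_jp_{\sigma_j}-1,\ t_ju_{\sigma_j},\ t_jv_{\sigma_j})_{j\in[k]}.$$

*The sets $U_\sigma$.* Consider a program that passes the test. For each $\sigma$, choose a produced point $x$ satisfying (3.10). Then

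$$\sum_ja_j\le3k\gamma R^{99}\le kH/2.$$

Moreover, in at least $k/2$ of the $k$ blocks, all three ratios in (3.10) are at most $6\gamma\le R$. In such a block, $(a_j,y_j,z_j)\in W_{\sigma_j}$.

By the pigeonhole principle, there are a set $J\subset[k]$ of size $k/2$ and a set $\Sigma$ of at least $2^{-k-2}m^k$ tuples such that, for every $\sigma\in\Sigma$, the program produces a point of

$$U_\sigma:=\Big\{x\in\mathbf N^{3k}\ \Big|\ \sum_{j=1}^ka_j\le kH/2;\ \ (a_j,y_j,z_j)\in W_{\sigma_j}\text{ for }j\in J\Big\}.$$

*The heavy pairs.* Call an integer $a$ *rich* for $\eta\in\mathbf Z/F$ if $|I(\eta,a)|\ge100\mu$. An integer in $[1,H]$ has fewer than 100 prime factors larger than $R$. Consequently, no integer is rich for $\beta$, and the sets $I(\eta,a)$ for distinct $a$ meet in fewer than 100 indices. It follows that fewer than $\mu$ integers are rich for a given $\eta$. Otherwise the union of $\mu$ of these sets would have size at least $100\mu^2-100\binom\mu2>m$.

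Apply Lemma 3.2 with $\varphi(x)=(a_1,\dots,a_k)$ and

$$B:=m^{k/2}\,m^{k/20}\,(100\mu)^{k/2}=10^km^{4k/5}.$$

Let $g_1,\dots,g_k$ be the components of $g$ in the factors $\mathbf Z/F$. The load of $(g,a)$ is at most $m^{k/2}\prod_{j\in J}|I(g_j,a_j)|$. So in a heavy pair, $a_j$ is rich for $g_j$ for at least $k/20$ indices $j\in J$. In particular, $g_0$ is in no heavy pair.

If $(g,a)$ and $(g,\tilde a)$ are both heavy, then $h'(a-\tilde a)=0$ and $\sum_j|a_j-\tilde a_j|\le kH$. By (3.13), the two vectors are equal as soon as they agree in $k/20$ coordinates. Thus, given $g$, a heavy pair is determined by $k/20$ positions and rich values in these positions. We may take $Q=2^k\mu^{k/20}$, and (3.5) gives

$$s\ge\frac{2^{-k-2}m^k}{10^km^{4k/5}\cdot4^km^{k/20}}=\frac{m^{3k/20}}{4\cdot80^k}\ge m^{k/7},$$

since $m\ge m_0$. $\square$

### 3.5 Proof of Theorem 3.1

(a) Use (2.3) if $\gamma<2$, and (2.4) if $\gamma\ge2$. In both cases,

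$$T_\gamma(n,D)\le2(\mathrm e(2+2\lambda))^n\le\lambda^{2n}$$

for large $\lambda_0$.

For the lower bound, apply Proposition 3.6 with $k:=20\lfloor n/60\rfloor\ge n/6$ and $m:=\lfloor\lambda^{1/4}\rfloor^2$. For large $\lambda_0$ we have $m\ge\max\{m_0,\lambda^{1/3}\}$ and

$$\log|G|\le1100\,n\sqrt\lambda\,(1+\log\lambda)\log2\gamma\le\log D.$$

Hence $T_\gamma(n,D)\ge m^{k/7}\ge\lambda^{n/126}$.

(b) Here $\lambda=n^{-1}\log D$. By (2.3), $T_1(n,D)\le6D^2\le D^4$, and also

$$T_1(n,D)\le2(\mathrm e(1+\lambda))^n\le(2+\lambda)^{4n}.$$

For the lower bound there are three cases. If $\lambda\ge\lambda_0$, use (a) and $M(n,D)\le\lambda^{2n}$. Otherwise, let $n_1:=\lfloor\log D/\lambda_0\rfloor<n$. If $n_1\ge60$, then (a) gives $T_1(n,D)\ge\lambda_0^{n_1/126}$, which is at least a fixed positive power of $D$. If $n_1<60$, then $D$ is bounded by an absolute constant, and the trivial bound $T_1(n,D)\ge2$ suffices. A small enough $\epsilon$ covers all cases.

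(c) We may assume that $n\ge9$. Put $\ell:=\log D/\log2\gamma$ and $k:=\lfloor(n-1)/2\rfloor$. In Proposition 3.5, take $m:=\lfloor\ell/(C_k\log\ell)\rfloor$, where we may assume $C_k\ge 1$. Then $|G|\le D$, and the size is at least $\ell^{k-2-o(1)}$ as $\ell\to\infty$. Since $k-2\ge n/2-3$, this proves (3.4). $\square$

For fixed $n$ and large $D$, Theorem 3.1(c) and Proposition 2.1 give

$$(\log D)^{n/2-4}\le T_1(n,D)\le2(1+\log D)^{n-1}.\tag{3.15}$$

So the question of the introduction has a negative answer. The answer stays negative even for the very weak ratio $\gamma=2^{\sqrt{\log D}}$.

We have not closed the gap between the two exponents in (3.15). Our proofs also do not cover recursions that subtract, multiply by fractions, or branch on comparisons involving $c$.

## 4 The link with knapsack problems and counting formulas

### 4.1 The knapsack problem

So far we have required a dynamic program to produce only feasible points. For the knapsack problem

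$$\mathbf K\rightarrow\quad\max\{c'x\mid\omega'x\le b;\ \ x\in\mathbf N^n\},\tag{4.1}$$

with positive integer weights $\omega_j$ and integer capacity $b$, this requirement is not needed.

A $(\max,+)$ *circuit* starts from $c_1,\dots,c_n$ and real constants, and applies binary maxima and sums. Let $K(n,b)$ be the least $s$ such that, for every instance with $n$ items and capacity at most $b$, some $(\max,+)$ circuit of size at most $s$ computes the optimal value for all $c\ge0$.

**Theorem 4.1.** (a) *There are absolute constants $\epsilon,C>0$ such that, for $81\le n\le b$,*

$$M(n,b)^\epsilon\le K(n,b)\le M(n,b)^C.$$

(b) *For fixed $n$ and large $b$,*

$$(\log b)^{n/2-4}\le K(n,b)=O\big((\log b)^{n+1}\big).$$

*Proof.* *Upper bounds.* Bellman's recursion has size $O(nb)$. As in (2.5), a vertex $x$ of the integer hull satisfies $\prod_j(1+x_j)\le b+1$. Two vertices $x,\tilde x$ with the same values $\lfloor\log(1+x_j)\rfloor$ coincide, because $2x-\tilde x$ is feasible when $\omega'x\le\omega'\tilde x$. So there are at most $\binom{n+\lfloor\log(b+1)\rfloor}{n}$ vertices, and each $c'x$ takes $O(n\log b)$ additions. Both upper bounds follow, since $M(n,b)\ge\max\{n,\log b\}$ for $n\le b$.

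*The knapsack instance.* Consider an instance of Proposition 3.5 or 3.6 with $\gamma=1$. Write it as $r$ congruences

$$\sum_jg_{ij}x_j\equiv g_{i0}\pmod{d_i},\qquad i=1,\dots,r,\qquad\prod_id_i=|G|.$$

Here $r=1$ in the first case, where $G$ is cyclic, and $r=k+1$ in the second. Take $0\le g_{i0}<d_i$. Take $1\le g_{ij}\le d_i$ for the variables involved in the $i$-th congruence, and $g_{ij}=0$ for the others.

In both constructions, every variable is involved in some congruence. The $i$-th congruence involves at most $d_i$ variables, and on these the test points have coordinates at most $d_i^2$. Put

$$L_i(x,w):=\sum_jg_{ij}x_j+d_iw_i,\qquad b_i:=d_i^4+g_{i0}.$$

Let $K_0$ be the set of nonnegative integer solutions $(x,w)$ of $L_i=b_i$, $i=1,\dots,r$. Its projection onto $x$ lies in $S$ and contains all test points.

With $B_i:=\prod_{l>i}(b_l+1)$, consider the knapsack constraint

$$\sum_iB_iL_i(x,w)\le\sum_iB_ib_i=\prod_i(b_i+1)-1.\tag{4.2}$$

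Its capacity is less than $|G|^5$. If a feasible point has $L_l=b_l$ for all $l<i$, then $B_iL_i\le B_ib_i+B_i-1$, and so $L_i\le b_i$. Therefore, for large $t$, the form $L:=\sum_it^{r-i}L_i$ is maximized over the feasible points exactly on $K_0$. All coefficients of $L$ are positive.

*The circuit.* Take a $(\max,+)$ circuit for (4.2). Replace $c$ by $\tau c$, divide by $\tau$, and let $\tau\to\infty$. This shows that all constants can be replaced by $0$. The output is then the maximum of the cost over a set $X$ of nonnegative integer points, built by unions and Minkowski sums. Taking the weight vector as cost shows that every point of $X$ satisfies (4.2).

Any cost vector becomes nonnegative after a large multiple of $L$ is added. Since the circuit is exact for these costs, we obtain

$$\operatorname{conv}(X\cap K_0)=\operatorname{conv}K_0.$$

Following Jerrum and Snir [12], at each union we discard an argument if the maximum of $L$ on it is smaller than on the other argument. By induction, each node now consists of the maximizers of $L$ in the original node. The circuit thus produces $X\cap K_0$. Deleting the coordinates $w$ gives a pure dynamic program for the group problem. It passes the 1-test and is no larger than the original circuit.

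*The parameters.* For (b), we may assume $n\ge9$. Use Proposition 3.5 with $k=\lfloor(n-2)/2\rfloor$, which needs $2k+2\le n$ items. Take $m$ of order $\log b/\log\log b$, with $|G|^5\le b$. The size is at least $(\log b)^{k-2-o(1)}$, and $k-2\ge n/2-7/2$.

For (a), let $\lambda:=n^{-1}\log b$. Use Proposition 3.6 with $k=20\lfloor(n-1)/80\rfloor\ge n/8$, which needs $4k+1\le n$ items, and with $m=\lfloor\lambda^{1/4}\rfloor^2$. If $\lambda$ exceeds an absolute constant, then $|G|^5\le b$ and the size is at least $\lambda^{n/168}$. Smaller $\lambda$ is handled by using fewer items, as in the proof of Theorem 3.1(b). In all cases, unused items get a weight larger than $b$. $\square$

### 4.2 Counting formulas without signs

Let $f(z):=\sum_{x\in S}z^x$ be the generating function of a Gomory relaxation. One way to avoid the cancellation met in [15] would be to find an expression for $f$ without signs. For Schur polynomials in a fixed number of variables, Fomin, Grigoriev, Nogneng and Schost [5] obtain such expressions with size logarithmic in the degree.

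A *positive expression* of length $s$ is a sequence of $s$ formal series with coefficients in $[0,\infty]$. Each series is one of the following:

- a positive multiple of a monomial $z^a$, with $a\in\mathbf Z^n$;
- a geometric series $1/(1-z^u)=\sum_{t\ge0}z^{tu}$, with $u\in\mathbf Z^n\setminus\{0\}$;
- the sum or the product of two earlier series.

Arbitrary nesting and reuse of subexpressions are allowed.

**Corollary 4.2.** *If the last series of a positive expression of length $s$ has support $S$, then $\mathbf G$ has an exact pure dynamic program of size at most $s$. Hence the lower bounds of Theorem 3.1, with $\gamma=1$, hold for the worst-case length of a positive expression for $f$.*

*Proof.* Delete the unused series. The support of each remaining series has a translate contained in $S\subset\mathbf N^n$, so $u\ge0$ in every geometric series.

Replace each geometric series by $\{0\}$, and each multiple of $z^a$ by $\{a\}$. Replace sums by unions and products by Minkowski sums. By induction, each node is contained in the support of the corresponding series, and every point of that support is coordinatewise at least some point of the node. The last node is therefore a subset of $S$ that contains an optimal solution for every $c\ge0$. $\square$

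Thus, whatever cone decomposition is used, a positive counting formula for Gomory relaxations in fixed dimension $n$ needs length at least $(\log D)^{n/2-4}$ in the worst case, for large $D$.

## References

[1] I. Bárány, R. Howe, L. Lovász. On integer points in polyhedra: a lower bound, *Combinatorica* **12** (1992), 135–142.

[2] A.I. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed, *Math. Oper. Res.* **19** (1994), 769–779.

[3] J.A. De Loera, D. Haws, R. Hemmecke, P. Huggins, R. Yoshida. A computational study of integer programming algorithms based on Barvinok's rational functions, *Discr. Optim.* **2** (2005), 135–144.

[4] A. Ferber, M. Kwan, L. Sauermann. List-decodability with large radius for Reed–Solomon codes, *IEEE Trans. Inform. Theory* **68** (2022), 3823–3828.

[5] S. Fomin, D. Grigoriev, D. Nogneng, É. Schost. On semiring complexity of Schur polynomials, *Comput. Complexity* **27** (2018), 595–616.

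[6] O. Goldreich, D. Ron, M. Sudan. Chinese remaindering with errors, *IEEE Trans. Inform. Theory* **46** (2000), 1330–1338.

[7] R.E. Gomory. On the relation between integer and noninteger solutions to linear programs, *Proc. Nat. Acad. Sci. USA* **53** (1965), 260–265.

[8] R.E. Gomory. Some polyhedra related to combinatorial problems, *Lin. Alg. Appl.* **2** (1969), 451–558.

[9] A.C. Hayes, D.G. Larman. The vertices of the knapsack polytope, *Discr. Appl. Math.* **6** (1983), 135–138.

[10] C. Hertrich, M. Stargalla. Tropical circuits with scalar multiplication gates, arXiv:2607.11540, 2026.

[11] P. Hrubeš, A. Yehudayoff. Shadows of Newton polytopes, in: *Proc. 36th Computational Complexity Conference*, 2021.

[12] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings, *J. ACM* **29** (1982), 874–897.

[13] S. Jukna. *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*, Springer, Cham, 2023.

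[14] S. Jukna, H. Seiwert. Approximation limitations of pure dynamic programming, *SIAM J. Comput.* **49** (2020), 170–207.

[15] J.B. Lasserre. Integer programming, Barvinok's counting algorithm and Gomory relaxations, *Oper. Res. Lett.* **32** (2004), 133–137.

[16] H.W. Lenstra. Integer programming with a fixed number of variables, *Math. Oper. Res.* **8** (1983), 538–548.

[17] B. Lund, A. Potukuchi. On the list recoverability of randomly punctured codes, in: *Proc. APPROX/RANDOM*, 2020.

[18] R.K. Martin, R.L. Rardin, B.A. Campbell. Polyhedral characterization of discrete dynamic programming, *Oper. Res.* **38** (1990), 127–138.

[19] D. Nguyen, I. Pak. Short Presburger arithmetic is hard, in: *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 2017, 37–48.

[20] S. Pokutta, M. Van Vyve. A note on the extension complexity of the knapsack polytope, *Oper. Res. Lett.* **41** (2013), 347–350.

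[21] L.A. Wolsey. Extensions of the group theoretic approach in integer programming, *Manag. Sci.* **18** (1971), 74–83.
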